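# One Periodic Order Makes the Cyclic Algorithm Track the Synchronal Algorithm for All Firmly Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** For each $N$ we construct a periodic order in which to apply $N$ firmly nonexpansive mappings in a Hilbert space. In this order, $n$ single evaluations track $n$ full steps of the equally weighted synchronal algorithm. The error bound is that of a uniformly random order, up to a factor $O(\log^6N)$ and two endpoint terms. Consequently, if the synchronal algorithm always halves the distance to the common fixed points in $k$ steps, that is, $Nk$ evaluations, then the new order needs $O(k\log^6N)+c_N$ evaluations. The underlying inequality uses only monotonicity, and we apply it to hierarchical and monotone variational inequalities. The period is exponential in a power of $N$. The constant $c_N$ depends only on $N$ but is not estimated.

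## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. A mapping $A:C\to H$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ on $C$. A mapping $T$ is *firmly nonexpansive* if $A=I-T$ satisfies
$$\langle Ax-Ay,x-y\rangle\ge\|Ax-Ay\|^2,\qquad x,y\in C.\tag{1}$$
Any nonexpansive mapping becomes firmly nonexpansive, with the same fixed points, when it is averaged with the identity.

Let $T_1,\dots,T_N:C\to C$ have the common fixed point set $\Omega$. A hierarchical variational inequality asks for $x^*\in\Omega$ such that
$$\langle(\gamma V-\mu B)x^*,p-x^*\rangle\le0,\qquad p\in\Omega,\tag{2}$$
where $V$ is Lipschitzian and $B$ is Lipschitzian and strongly monotone. Building on Yamada [2] and Tian [3], the paper [1] solves (2) by
$$y_n=\beta_nSx_n+(1-\beta_n)x_n,\qquad x_{n+1}=P_C\big(\alpha_n\gamma Vx_n+(I-\mu\alpha_nB)\mathcal T_ny_n\big),\tag{3}$$
with $S$ nonexpansive. In the *synchronal* algorithm $\mathcal T_n$ is an average of the $T_i$. In the *cyclic* algorithm it runs through $T_1,\dots,T_N$ in turn. In the numerical example of [1] the two have almost the same error after the same number of steps, although a synchronal step costs $N$ evaluations. Can such a saving be guaranteed?

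A random order gives a guarantee of this kind. Put $T=\frac1N\sum_iT_i$. If $x_{n+1}=T_{w_n}x_n$ with independent uniform indices $w_n$, then separating mean and variance at each step gives
$$\mathbb E\|x_n-T^nx_0\|^2\le\sum_{j<n}\mathbb E\|x_{j+1}-x_j\|^2.\tag{4}$$
The same independence underlies the bounds for randomized incremental subgradient methods [4] and the randomized Kaczmarz method [5].

The usual deterministic orders behave differently. Sun and Ye [6] showed that the cyclic order can be slower than the random one by a factor of order $N^2$, already for projections onto hyperplanes. They asked whether some deterministic variant performs nearly as well as the random one. Xiao, Xiao and Sun [7] showed that symmetric sweeps do not. The general comparison theorems for products of projections [8, 9] also lose a power of $N$. The reordering methods of [10, 11] use randomness or the data of the problem.

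We show that one order, chosen in advance, nearly recovers (4) for all firmly nonexpansive mappings. They need not be linear, or projections, or associated with any objective function. Throughout, $\nu=\lceil\log_2N\rceil$. The letter $c$ denotes absolute constants and $c_N$ denotes constants depending only on $N$; both may change from line to line.

**Theorem 1.** *For every $N\ge2$ there is a periodic sequence $(w_n)$ in $\{1,\dots,N\}$ with the following properties. Let $T_1,\dots,T_N:C\to C$ be firmly nonexpansive, and put $T=\frac1N\sum_iT_i$ and $\varrho(x)=\max_i\|x-T_ix\|$.*

*(i) Every orbit $x_{n+1}=T_{w_n}x_n$ satisfies, for all $n$,*
$$\|x_n-T^nx_0\|^2\le c\,\nu^6\sum_{j<n}\|x_{j+1}-x_j\|^2+c_N\big(\varrho(x_0)^2+\varrho(x_n)^2\big).\tag{5}$$

*(ii) Suppose that $\Omega\neq\emptyset$ and that $d(T^kx,\Omega)\le\frac12d(x,\Omega)$ for all $x\in C$. Then any $M=\lceil ck\nu^6+c_N\rceil$ consecutive steps of the order, applied to any point of $C$, at least halve its distance to $\Omega$.*

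Part (ii) compares actual rates on each individual problem. Its leading term is optimal up to the factor $\nu^6$ (Section 5). It answers the question of [6] up to that factor, in a nonlinear setting, when $k$ is large in terms of $N$. For moderate $k$ the term $c_N$ dominates, and we make no practical claim.

The main work is an inequality for monotone operators, proved in Section 3. It uses three standard devices: the noise operator on a product space [12], dyadic chaining as in the Rademacher–Menshov inequality, and the Chinese remainder theorem. Section 4 deduces Theorem 1 by doubling the time variable, in the manner of Kružkov [13], and returns to (3).

## 2. Preliminaries

In Sections 2 and 3, $|x|$ and $x\cdot y$ denote the norm and inner product of $H$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the space $L^2$ of $H$-valued functions of independent, finitely valued random variables $a$ and $\theta_\sigma$. Here $\sigma$ ranges over a finite set $\Sigma$.

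For $J\subset\Sigma$, let $E_J$ average over the variables $\theta_\sigma$, $\sigma\in J$, and put $D_J=I-E_J$. For $\rho\in[0,1]^\Sigma$ put
$$U_\rho=\prod_\sigma(E_\sigma+\rho_\sigma D_\sigma),\qquad \|y\|_\rho^2=\langle y,U_\rho y\rangle,\qquad \rho^J=\prod_{\sigma\in J}\rho_\sigma .$$
A number $r$ in place of $\rho$ means the constant vector. We write $U_\rho^J$ for the product with the factors $\sigma\in J$ omitted.

Obtain $\theta'$ from $\theta$ by resampling each $\theta_\sigma$ independently with probability $1-\rho_\sigma$, and write $y'=y(a,\theta')$. The pair $(\theta,\theta')$ is exchangeable, and $U_\rho y=\mathbb E[y'\mid a,\theta]$.

Every $y$ has an orthogonal decomposition $y=\sum_{S\subset\Sigma}y_S$, where $y_S=\prod_{\sigma\in S}D_\sigma\prod_{\sigma\notin S}E_\sigma\,y$. Thus $\|y\|_\rho^2=\sum_S\rho^S\|y_S\|^2$.

**Lemma 2.** *Let $\rho_\sigma\le r<1$ for all $\sigma$.*

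*(i) $\|U_\rho y\|\le\|U_ry\|\le\|y\|_r$ and $\|y\|_\rho\le\|y\|_r$.*

*(ii) $\|D_Jy\|_r^2\le\sum_{\sigma\in J}\|D_\sigma y\|_r^2$ and $\sum_{\sigma\in\Sigma}\|D_\sigma y\|_r^2\le\|y\|^2/(1-r)$.*

*(iii) If $\rho^J\ge\frac12$, then $\|U^J_\rho y\|\le2\|U_\rho y\|$. Moreover, $\|E_J(\chi y)\|_\rho\le2\|y\|_\rho$ for every function $\chi$ of $(\theta_\sigma)_{\sigma\in J}$ with $|\chi|\le1$.*

*Proof.* All claims but the last follow from the decomposition and $sr^s\le1/(1-r)$. For the last, use $\|y\|_\rho=\|U_{\sqrt\rho}\,y\|$ and $U_{\sqrt\rho}E_J(\chi y)=E_J(\chi U^J_{\sqrt\rho}\,y)$. ∎

**Lemma 3.** *Let $0<r<r'\le1$ and $z_0,\dots,z_n\in L^2$. Suppose that, for every $\rho\in\{r,r'\}^\Sigma$, both the maximum and the total variation of $V_\rho(t)=\|z_t\|_\rho^2$ are at most $\Gamma$. Then*
$$\sum_\sigma\max_t\|D_\sigma z_t\|_r^2\le\frac{2(2+\log_2|\Sigma|)}{r'-r}\,\Gamma .$$

*Proof.* Adding dummy variables, assume that $|\Sigma|=2^p$. Let $t(\sigma)$ attain the maximum, and order $\Sigma$ so that $t(\sigma)$ is nondecreasing.

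Fix $0\le j\le p$ and divide $\Sigma$ into consecutive intervals $I$ of length $2^j$. Give them independent uniform signs $\epsilon_I$. On $I$, let $\rho$ equal $r'$ if $\epsilon_I=1$ and $r$ otherwise. Then
$$b_I(S):=\mathbb E[\epsilon_I\rho^S]=\frac{r'^{|S\cap I|}-r^{|S\cap I|}}2\prod_{I'\ne I}\frac{r'^{|S\cap I'|}+r^{|S\cap I'|}}2 .$$
If $I_1,I_2$ are the halves of an interval $I$ of the next level, then $b_{I_1}+b_{I_2}\le b_I$. Indeed, the factors coming from $I_1\cup I_2$ add up exactly to the first factor of $b_I$. For each other pair of halves use
$$\frac{u'+u}2\cdot\frac{v'+v}2\le\frac{u'v'+uv}2\qquad(u'\ge u,\ v'\ge v).$$

Put
$$\Psi_j=\sum_I\mathbb E\big[\epsilon_IV_\rho(t(\max I))\big]=\sum_I\sum_Sb_I(S)\,\|(z_{t(\max I)})_S\|^2 .$$
Writing $\hat I$ for the parent of $I$, we obtain
$$\Psi_j-\Psi_{j+1}\le\mathbb E\sum_I\epsilon_I\big[V_\rho(t(\max I))-V_\rho(t(\max\hat I))\big]\le\Gamma,$$
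because the time intervals that occur do not overlap. Also $\Psi_p\le\Gamma$, so $\Psi_0\le(p+1)\Gamma$. Finally, $\Psi_0\ge\frac{r'-r}2\sum_\sigma\|D_\sigma z_{t(\sigma)}\|_r^2$. ∎

## 3. A Universal Order

Put $\ell=2^{\nu+1}N$, $K=N^8$ and $m=N^{17}$. We call the integers $t$ *slots*. The $k$th *window* is $W_k=\{k\ell,\dots,(k+1)\ell-1\}$. The $b$th *block* consists of the windows $bm,\dots,bm+m-1$.

For $0\le j<2^\nu$ and $1\le i\le N$, the slot $t=k\ell+jN+i-1$ and its mirror image $t^*=(2k+1)\ell-1-t$ both receive the *label* $i$ and the *leaf* $j$. We write $i(t)$ for the label of $t$.

For each pair $(k\bmod m,\,i)$ take a binary tree of depth $\nu$ with leaves $0,\dots,2^\nu-1$. The internal vertices of these trees are called *switches*. They form a set $\Sigma$ with $|\Sigma|\le2N^{19}$. Assign to them the first $|\Sigma|$ primes exceeding $N^2$, one prime $q_\sigma$ each, and let $Q=\prod q_\sigma$.

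In block $b$, the switch $\sigma$ points left if the remainder $b\bmod q_\sigma$ is even, and right otherwise. In each window and for each label, the switches lead from the root to one leaf. The two slots with that label and leaf are *active*.

**The order $w_0,w_1,\dots$ lists the labels of the active slots $t\ge0$ from left to right.** Each window contributes a permutation followed by its reverse. We call these $2N$ steps a *sweep*. The pattern repeats after $P=\ell mQ$ slots.

The next theorem says that, on average, a path driven by monotone operators can hardly anticipate the next index.

**Theorem 4.** *There is an integer $R_N$ with the following property. Let $x_{n+1}=x_n-d_n$ for $n$ in a stretch of at least $R_N$ consecutive sweeps, and suppose that*
$$(x_n-x_{n'})\cdot(d_n-d_{n'})\ge0\quad\text{whenever }w_n=w_{n'}.\tag{6}$$
*Over this stretch, let $\bar x$ be the mean of $x_n$, let $\bar x_i$ be the mean of those $x_n$ with $w_n=i$, and let $\varepsilon^2$ be the mean of $|d_n|^2$. Then*
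$$\frac1N\sum_i|\bar x_i-\bar x|^2\le c\,\nu^6\varepsilon^2.\tag{7}$$

The idea is to compare the path in two blocks whose switches mostly agree. Advancing both blocks by one preserves their joint distribution, so their mean square distance cannot decrease on average. This leaves little total slack in (6). Lemma 3 then shows that individual switches have little influence on the path.

*Proof.* We argue in nine steps.

**Step 1. Passage to a stationary path.** Fix $N$ and take any sequence of such paths with $\varepsilon=1$ and lengths tending to infinity. It suffices to bound the upper limit of the left side of (7) by $c\nu^6$ along a subsequence.

Index each path by slots, with zero increments at inactive slots. After a shift by a multiple of $P$, its complete periods are numbered $0,\dots,R-1$. Let $\phi(n)$ vanish within $\sqrt R$ of the ends of $[0,R]$ and outside it, equal $1$ at distance at least $2\sqrt R$ from the ends, and be affine in between. Along a subsequence the positive semidefinite kernels
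$$\frac1R\sum_n\phi(n)\,d_{s+nP}\cdot d_{t+nP}\tag{8}$$
converge for all $s,t\in\mathbb Z$.

The limit is the Gram matrix of vectors $d^\circ_t=x^\circ_t-x^\circ_{t+1}$ in some Hilbert space, and it is invariant under the shift by $P$. These vectors vanish at inactive slots, and $\sum_{0\le t<P}|d_t^\circ|^2\le2NmQ$. Condition (6) holds for active slots with equal labels, since it is linear in the Gram matrix.

**Step 2. A random block.** Choose $a$ uniformly in $\{0,\dots,Q-1\}$ and then $b$ uniformly in $\{a,\dots,a+Q-1\}$. By the Chinese remainder theorem, $a$ and the residues $\theta_\sigma=b\bmod q_\sigma$ are independent and determine $b$. Put
$$x_t=x^\circ_{bm\ell+t},\qquad d_t=x_t-x_{t+1}.$$
Let $\chi_t$ be the indicator that the slot $bm\ell+t$ is active, and let $p_t=\mathbb E\chi_t$.

Replacing $(a,b)$ by $(a+1,b+1)$ translates each $\theta_\sigma$, and this commutes with every $E_\sigma$. Together with Step 1, this gives the following *stationarity*: a quadratic expression in the increments, formed using the $\chi_t$ and the $E_\sigma$, keeps its expectation when all slots are shifted by $m\ell$. This includes $\langle x_t,(I-U_\rho)x_t\rangle$, because $I-U_\rho$ annihilates functions of $a$.

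Unrestricted outer sums $\sum_t$ and $\sum_k$ will run over $0\le t<m\ell$ and $0\le k<m$. We use stationarity to shift their indices. With $\mathcal E=2Nm$ and $\Lambda_k=\sum_{t\in W_k}|d_t|$, we have
$$\sum_t\|d_t\|^2\le\mathcal E,\qquad\sum_k\|\Lambda_k\|^2\le2N\mathcal E.\tag{9}$$

For $t\in W_k$ we use the following notation:

- $G=G_k$ is the set of switches of the window;
- $J=J(t)\subset G$ is the set of the $\nu$ switches above the leaf of $t$, which determine $\chi_t$;
- $\lambda_t=(t-k\ell+\frac12)/\ell$.

Since $p_t=2^{-\nu}(1+O(\nu/N^2))$, for every label $i$ and every $t\in W_k$,
$$\sum_{s\in W_k,\ s<t,\ i(s)=i}p_s=2\lambda_t+O(1/N).\tag{10}$$

**Step 3. Removal of the slow motion.** Let $\varphi_k(t)$ equal $\lambda_t$ on $W_{k-1}$, equal $1-\lambda_t$ on $W_k$, and vanish elsewhere. By mirror symmetry, $\sum_{i(t)=i}\varphi_k(t)\chi_t=2$. Define
$$\xi_k=\frac1\ell\sum_{t\in W_k}\frac{x_t+x_{t+1}}2,\qquad \pi_{k,i}=\frac12\sum_{i(t)=i}\varphi_k(t)\chi_tx_t,\qquad e_{k,i}=\frac12\sum_{i(t)=i}\varphi_k(t)d_t,$$
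and $F_{k,i}=\pi_{k,i}-\frac12(\xi_{k-1}+\xi_k)$. Square brackets denote moving averages and their interpolation:
$$[\psi]_{k,i}=\frac1{2K+1}\sum_{|j|\le K}\psi_{k+j,i},\qquad [\psi]_t=(1-\lambda_t)[\psi]_{k,i(t)}+\lambda_t[\psi]_{k+1,i(t)}\quad(t\in W_k).$$
Put
$$u_t=[\pi]_t,\qquad v_t=[e]_t,\qquad X_k=\frac1{2K+1}\sum_{|j|\le K}\frac{\xi_{k+j-1}+\xi_{k+j}}2,\qquad g_k=X_k-X_{k+1}.$$
Thus $u_t=X_k-\lambda_tg_k+[F]_t$. Also
$$(u_t,v_t)=\sum_{s\in\mathbb Z}\omega(t,s)\chi_s\,(x_s,d_s),$$
where $\omega\ge0$ is deterministic and symmetric, vanishes unless $i(s)=i(t)$, and satisfies $\sum_s\omega(t,s)\chi_s=1$.

Summation by parts gives $\sum_ie_{k,i}=\frac12(\xi_{k-1}-\xi_k)$. With Jensen's inequality we obtain
$$\sum_{t\in W_k}\chi_tv_t=g_k,\qquad\sum_{k,i}\|e_{k,i}\|^2\le\mathcal E,\qquad\sum_t\|\chi_tv_t\|^2\le\mathcal E.\tag{11}$$

For $t\in W_k$ define
$$\bar v_t=E_G(\chi_tv_t)+\frac1\ell D_Gg_k,\qquad z_t=x_t-X_k+\sum_{k\ell\le s<t}\bar v_s.$$
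By (11), $z_t-z_{t+1}=d_t-\bar v_t$ for every $t$, including at the ends of windows. The quantity to be estimated is
$$\mathcal A(r)=\sum_k\sum_{\sigma\in G_k}\max_{t\in W_k}\|D_\sigma z_t\|_r^2,\qquad \mathcal B(r)=\nu\mathcal A(r)+\mathcal E.$$

From now through Step 7 we fix $r$ and $\rho$ with
$$1-\frac1{2\nu}\le\rho_\sigma\le r\le1-\frac1{4N^2},\tag{12}$$
and write $U=U_\rho$, $\mathcal A=\mathcal A(r)$ and $\mathcal B=\mathcal B(r)$. Lemma 2(iii) then applies to every set of at most $\nu$ switches.

For $\psi=e$ or $\psi=F$ we have $|\psi_{k,i}|\le\Lambda_{k-1}+\Lambda_k$, so $\sum_{k,i}\|\psi_{k,i}\|^2\le8N^2\mathcal E$. Any $2K+3$ consecutive sets $G_k$ are disjoint. Hence Jensen's inequality and Lemma 2(ii) give
$$\sum_{k,i}\big(\|D_{G_k}[\psi]_{k,i}\|_r^2+\|D_{G_k}[\psi]_{k+1,i}\|_r^2\big)\le\frac{cN^2\mathcal E}{K(1-r)}\le cN^{-4}\mathcal E .$$
A window has at most $4N$ slots of each label, and $g_k=\sum_i([e]_{k,i}+[e]_{k+1,i})$. Therefore
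$$\sum_t\|D_Gv_t\|_r^2+\sum_t\|D_G[F]_t\|_r^2+\sum_k\|D_{G_k}g_k\|_r^2\le cN^{-3}\mathcal E.\tag{13}$$

**Step 4. Influences control the means by label.** We claim that
$$\sum_{k,i}\|U_r[F]_{k,i}\|^2\le c\mathcal B.\tag{14}$$
Put $Z_{k,i}=\frac12\sum_{t\in W_k,\,i(t)=i}\chi_tx_t-\xi_k$. Then
$$[F]_{k,i}=\frac1{2K+1}\sum_{j=-K}^{K-1}Z_{k+j,i}$$
up to a term of size at most $(\Lambda_{k-K-1}+\Lambda_{k+K})/K$. By (9), this term contributes at most $c\mathcal E$ to (14).

If $\chi_t$ is replaced by $p_t$ in $Z_{k,i}$, the result has size at most $c\Lambda_k/N$, by (10) and summation by parts. This part also contributes at most $c\mathcal E$.

Expanding the remaining part along the tree $(k,i)$ gives
$$\frac12\sum_{t\in W_k,\,i(t)=i}(\chi_t-p_t)x_t=\sum_\sigma\chi_\sigma\eta_\sigma h_\sigma .$$
Here $\chi_\sigma$ indicates that the switches lead through $\sigma$, and $\eta_\sigma$ is the centered indicator that $\sigma$ points left. The vector $h_\sigma$ is the difference between the $p_t$-weighted means of $\frac12(x_t+x_{t^*})$ below the left child and below the right child of $\sigma$.

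Clearly $|h_\sigma|\le\Lambda_k$. For $s\in W_k$ we have $D_\sigma\bar v_s=D_\sigma g_k/\ell$, and $t+t^*$ is constant on $W_k$. So $D_\sigma h_\sigma$ is unchanged when $x$ is replaced by $z$, whence
$$\|D_\sigma h_\sigma\|_r\le2\max_{t\in W_k}\|D_\sigma z_t\|_r.\tag{15}$$

Split $h_\sigma=E_\sigma h_\sigma+D_\sigma h_\sigma$. The term $\chi_\sigma\eta_\sigma E_\sigma h_\sigma$ is annihilated by $E_\sigma$. Thus, for any set of distinct switches and any $y\in L^2$,
$$\Big\langle U_r\sum_\sigma\chi_\sigma\eta_\sigma E_\sigma h_\sigma,\,y\Big\rangle\le\sum_\sigma\|h_\sigma\|\,\|D_\sigma U_ry\|\le\Big(\frac{\sum_\sigma\|h_\sigma\|^2}{1-r}\Big)^{1/2}\|y\|.$$
Apply this to the $2K$ trees in each moving average. The total contribution to (14) is at most $cN^3\mathcal E/(K(1-r))\le c\mathcal E$.

For the other term consider a single tree. Factor $U_r=U'_\sigma U''_\sigma$, where $U'_\sigma$ acts on $\sigma$ and its ancestors and $U''_\sigma$ acts on all other switches. Then
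$$\langle U_r(\chi_\sigma\eta_\sigma D_\sigma h_\sigma),y\rangle=\langle U''_\sigma D_\sigma h_\sigma,\chi_\sigma\eta_\sigma U'_\sigma y\rangle\le2\|D_\sigma h_\sigma\|_r\|\chi_\sigma U'_\sigma y\|.$$
Since $\sum_\sigma\chi_\sigma=\nu$, Jensen's inequality gives
$$\sum_\sigma\|\chi_\sigma U'_\sigma y\|^2\le\mathbb E\Big[|y|^2\,U_r\sum_\sigma\chi_\sigma\Big]=\nu\|y\|^2.$$
So this tree produces a vector of squared norm at most $4\nu\sum_\sigma\|D_\sigma h_\sigma\|_r^2$. By (15), all trees together contribute at most $c\nu\mathcal A$. This proves (14).

**Step 5. Two error estimates.** Put $f_t=z_t-(x_t-u_t)$. We claim that
$$\sum_t\|\chi_tU^Jf_t\|^2\le c\mathcal B,\tag{16}$$
$$\sum_t\big(\|\chi_tD_JUz_t\|^2+\|\chi_tD_JU^Jz_t\|^2\big)\le c\mathcal B.\tag{17}$$

Since $J\subset G$,
$$\|\chi_tU^Jf_t\|^2\le2p_t\|UE_Gf_t\|^2+8\|D_Gf_t\|_r^2.$$
We have $D_Gf_t=D_G[F]_t-D_Gg_k/(2\ell)$, which is covered by (13). By (11),
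$$E_Gf_t=E_G[F]_t+\sum_{s\in W_k}(1_{s<t}-\lambda_t)E_G(\chi_sD_Gv_s)+E_G\sum_{s\in W_k}(1_{s<t}-\lambda_t)p_sv_s.$$
In a window, the weights $p_t$ of each label add up to $2$. We estimate the three terms in turn.

- The first contributes at most $c\mathcal B$, by (14).
- The second contributes at most $cN\ell\sum_s\|D_Gv_s\|_r^2\le c\mathcal E$, by Lemma 2(iii) and (13).
- By (10), the third has norm at most $\frac cN\sum_i\|[e]_{k,i}\|+2\sum_i\|[e]_{k+1,i}-[e]_{k,i}\|$. By (11) it contributes at most $c(1+N^2/K^2)\mathcal E$.

This proves (16).

For (17), let $y_t$ be $Uz_t$ or $U^Jz_t$. Let $J_\sigma$ be the part of $J$ strictly below $\sigma$, so that $D_J=\sum_{\sigma\in J}D_\sigma E_{J_\sigma}$. Let $p_{t,\sigma}$ be the probability that all switches in $J_\sigma$ point towards the leaf of $t$. Then
$$\|\chi_tD_Jy_t\|^2\le\nu\sum_{\sigma\in J}p_{t,\sigma}\|D_\sigma y_t\|^2\le4\nu\sum_{\sigma\in J}p_{t,\sigma}\|D_\sigma z_t\|_r^2.$$
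For fixed $\sigma$, the numbers $p_{t,\sigma}$ add up to $4$ over the slots below $\sigma$. This proves (17).

**Step 6. The total slack in the monotonicity inequalities.** Use the resampled variables $\theta'$ of Section 2. They select another block of the same path $x^\circ$. By (6),
$$\Gamma(t,s):=(x_t-x'_s)\cdot(d_t-d'_s)\ge0\quad\text{if }i(t)=i(s)\text{ and }\chi_t=\chi'_s=1.$$
Put $L_t=\chi_t\sum_s\omega(t,s)\chi'_s\Gamma(t,s)\ge0$. We claim that
$$\sum_t\mathbb EL_t\le c\sqrt{\mathcal E\mathcal B}.\tag{18}$$

Exchangeability, the symmetry of $\omega$ and stationarity give $\sum_t\mathbb EL_t=2\sum_t\langle d_t,x_t-Uu_t\rangle$. With $\hat x_t=\frac12(x_t+x_{t+1})$ and $t\in W_k$,
$$\langle d_t,x_t-Uu_t\rangle=\tfrac12\|d_t\|^2+\langle d_t,(I-U)\hat x_t\rangle+\langle d_t,U(\hat x_t-X_k+\lambda_tg_k)\rangle-\langle d_t,\chi_tU[F]_t\rangle.$$
The first terms add up to at most $\mathcal E/2$. The second terms telescope to zero by stationarity. The fourth terms contribute at most $c\sqrt{\mathcal E\mathcal B}$ by (14), because each label has exactly two active slots in each window.

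The third terms also add up to zero. To see this, rewrite their sum as
$$\sum_k\sum_{t\in\mathbb Z}\varphi_k(t)\langle d_t,U(\hat x_t-X_k)\rangle .$$
For $y\in L^2$ put
$$M_k(y)=\frac1{2\ell}\sum_{t\in W_k}\big(\|x_t-y\|_\rho^2+\|x_{t+1}-y\|_\rho^2\big)=M_k(\xi_k)+\|\xi_k-y\|_\rho^2.$$
Summation by parts gives $2\sum_{t\in\mathbb Z}\varphi_k(t)\langle d_t,U(\hat x_t-y)\rangle=M_{k-1}(y)-M_k(y)$. Take $y=\xi_{k+j}$ and sum over $k$. The result is $\Delta(j+1)-\Delta(j)$, where $\Delta(j)=\sum_k\|\xi_k-\xi_{k+j}\|_\rho^2$ is even in $j$. This result changes sign under $j\mapsto-1-j$, while the weights of the $\xi_{k+j}$ in $X_k$ are unchanged. So the sum vanishes, and (18) follows.

**Step 7. The function $V_\rho(t)=\|z_t\|_\rho^2$ has small variation.** Define $L_t'$ like $L_t$, with $\theta$ and $\theta'$ interchanged. If $\chi_t=\chi'_t=1$, expanding the products gives
$$
\begin{aligned}
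&(x'_t-u'_t)\cdot(d_t-v_t)+(x_t-u_t)\cdot(d'_t-v'_t)\\
&\qquad=L_t+L'_t-\Gamma(t,t)-\sum_{s,s'}\omega(t,s)\omega(t,s')\chi_s\chi'_{s'}\Gamma(s,s')\le L_t+L'_t.
\end{aligned}
$$
Integrate this over the event that $\chi_t=1$ and no switch of $J$ is resampled. Since $\rho^J\ge\frac12$, we obtain
$$\langle U^J(x_t-u_t),d_t-\chi_tv_t\rangle\le2\mathbb EL_t.\tag{19}$$

Using $E_JU^J=E_JU$, write
$$
\begin{aligned}
\langle Uz_t,d_t-\bar v_t\rangle={}&\langle U^J(x_t-u_t),d_t-\chi_tv_t\rangle+\langle\chi_tU^Jf_t-\chi_tD_JU^Jz_t,\ d_t-\chi_tv_t\rangle\\
&+\langle\chi_tD_JUz_t,d_t\rangle+\langle Uz_t,E_J(\chi_tv_t)-\bar v_t\rangle.
\end{aligned}
$$
The first term is bounded above by (19). The absolute values of the second and third terms add up to at most $c\sqrt{\mathcal E\mathcal B}$, by (11), (16) and (17).

For the last term, observe that
$$E_J(\chi_tv_t)-\bar v_t=D_G\big(E_J(\chi_tD_Gv_t)-g_k/\ell\big),\qquad\sum_t\|D_Gz_t\|_r^2\le\ell\mathcal A.$$
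By Lemma 2(iii) and (13), its absolute values add up to at most $c(\ell\mathcal A\,N^{-3}\mathcal E)^{1/2}\le c\sqrt{\mathcal E\mathcal B}$.

Now $V_\rho(t)-V_\rho(t+1)\le2\langle Uz_t,d_t-\bar v_t\rangle$. By (18), the total decrease of $V_\rho$ on $[0,m\ell]$ is at most $c\sqrt{\mathcal E\mathcal B}$. The total increase is the same, because $V_\rho(m\ell)=V_\rho(0)$. Moreover, by (9),
$$\min_tV_\rho(t)\le\frac1m\sum_k\|x_{k\ell}-X_k\|^2\le\frac{(2K+3)^2\,2N}m\,\mathcal E\le c\mathcal E.$$
Hence both the maximum and the total variation of $V_\rho$ on $[0,m\ell]$ are at most $c\sqrt{\mathcal E\mathcal B(r)}$.

**Step 8. Closing the estimate.** Let $r_j=1-2^{-j}/(2\nu)$ and $B_j=\mathcal B(r_j)/\mathcal E$ for $0\le j\le\nu$. Condition (12) holds for $r=r_{j+1}$ and $\rho\in\{r_j,r_{j+1}\}^\Sigma$. Since $\log_2|\Sigma|\le c\nu$, Step 7 and Lemma 3 give
$$B_j\le c\,\nu^32^j\sqrt{B_{j+1}}.$$
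The definition of $z_t$, together with (9) and (11), gives the crude bound $B_\nu\le N^c$. Therefore
$$B_0\le B_\nu^{2^{-\nu}}\prod_{j<\nu}(c\,\nu^32^j)^{2^{-j}}\le c\,\nu^6.$$

**Step 9. Return to the finite paths.** Insert this bound in (14) and average over $\theta$ and $k$. For some value of $a$, the vectors
$$\Phi_i=\frac1{mQ}\sum_{k=am}^{(a+Q)m-1}[F^\circ]_{k,i}$$
satisfy $\frac1N\sum_i|\Phi_i|^2\le c\nu^6$. Here $F^\circ$ is formed from $x^\circ$.

Each $\Phi_i$ is a fixed finite linear combination of increments. Let $\Phi_i^{(n)}$ be the same combination for one of the finite paths, shifted by $n$ periods. By (8) and Jensen's inequality,
$$\limsup\frac1N\sum_i\Big|\frac1R\sum_n\phi(n)\Phi_i^{(n)}\Big|^2\le c\nu^6 .$$
Up to a normalizing factor tending to $1$, the inner average differs from the mean of $Z_{k,i}$ over the whole stretch only through $O(\sqrt R)$ periods at the ends. By the Cauchy–Schwarz inequality, the difference is at most $c_NR^{-1/4}$.

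That mean equals $\bar x_i-\bar\xi$, where $\bar\xi$ does not depend on $i$. Since $\sum_i|\bar x_i-\bar x|^2\le\sum_i|\bar x_i-\bar\xi|^2$, the proof is complete. ∎

**Remark 5.** Equidistribution alone cannot give (7). Take any periodic order with equal frequencies and put $q=\lfloor N/2\rfloor$. Let the $i$th coordinate of $x_n\in\mathbb R^N$ be $(1-\operatorname{dist}(n,w^{-1}(i))/q)_+$. Then $|\bar x_i-\bar x|\ge\frac12$, whereas $|d_n|^2\le2/q$. Without (6), a factor of order $N$ is therefore unavoidable.

## 4. Synchronal and Cyclic Algorithms

From here on, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ again refer to $H$.

*Proof of Theorem 1.* Put $A_i=I-T_i$, $y_k=T^kx_0$, $d_n=x_n-x_{n+1}$ and $e_k=y_k-y_{k+1}$. Let $h=2N$ and $R=\max(R_N,h)$. Nonexpansiveness of $T$ and of the $A_i$ gives
$$\|e_k\|\le\varrho(x_0),\qquad\varrho(x_{n+1})\le2\varrho(x_n).\tag{20}$$

**Step 1. Averaged distances.** Let $P_j$ be the uniform distribution on $\{jh,\dots,(j+R)h-1\}$, and put
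$$\Phi_j=\sum_{n,k}P_j(n)P_j(k)\|x_n-y_k\|^2,\qquad\lambda_j(n)=\sum_{s\le n}\big(P_j(s)-P_{j+1}(s)\big).$$
Then $\lambda_j\ge0$, $\sum_n\lambda_j(n)=h$ and $\sum_j\lambda_j(n)\le1$. The function $\lambda_j$ is affine on each sweep, so it gives the same mass to every label.

Fix $J\ge0$. Let $\mathcal E_x$ and $\mathcal E_y$ be the sums of $\|d_n\|^2$ and of $\|e_n\|^2$ over $n<(J+R)h$. With $\bar P_j=\frac12(P_j+P_{j+1})$ we have
$$P_j\otimes P_j-P_{j+1}\otimes P_{j+1}=(P_j-P_{j+1})\otimes\bar P_j+\bar P_j\otimes(P_j-P_{j+1}).$$
Sum by parts and replace $\bar P_j$ by $\lambda_j/h$. This gives
$$\Phi_j-\Phi_{j+1}=\frac1h\sum_{n,k}\lambda_j(n)\lambda_j(k)\big(2\langle d_n-e_k,x_n-y_k\rangle-\|d_n\|^2-\|e_k\|^2\big)-\delta_j,\tag{21}$$
where, if $\kappa_j$ denotes the partial sums of $\bar P_j-\lambda_j/h$,
$$\delta_j=2\Big\langle\sum_n\lambda_j(n)d_n,\sum_k\kappa_j(k)e_k\Big\rangle+2\Big\langle\sum_k\lambda_j(k)e_k,\sum_n\kappa_j(n)d_n\Big\rangle.$$
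We have $|\kappa_j|\le1/R$ on the sweeps $j$ and $j+R$, $|\kappa_j|=1/(2Rh)$ between them, and $\kappa_j=0$ elsewhere. Hence $\sum_n|\kappa_j(n)|\le3$ and $\sum_j|\kappa_j(n)|\le3/h$, which gives
$$\sum_{j<J}|\delta_j|\le12\sqrt{\mathcal E_x\mathcal E_y}.$$

**Step 2. Proof of (i).** Let $\zeta_{j,i}$ be the $\lambda_j$-weighted mean of the $x_n$ with $w_n=i$, minus the $\lambda_j$-weighted mean of all $x_n$. Apply Theorem 4 to the sweeps $j,\dots,j+R-1$. The weights $\lambda_j/h$ differ from $P_j$ only on the sweeps $j$ and $j+R$. This changes the vectors in (7) by at most $c/R$ times the length of the path in those two sweeps. As $R\ge h$, we obtain
$$\frac hN\sum_{j<J}\sum_i\|\zeta_{j,i}\|^2\le c\nu^6\mathcal E_x.\tag{22}$$

Fix $j$ and $k$, write $r_n=A_{w_n}y_k$, and let $\operatorname{Av}$ denote the mean over $n$ with weights $\lambda_j(n)/h$. Then $\operatorname{Av}r_n=e_k$, and (1) gives
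$$
\begin{aligned}
2\operatorname{Av}\langle d_n-e_k,x_n-y_k\rangle&\ge\operatorname{Av}\big(2\|d_n-r_n\|^2+2\langle r_n,\zeta_{j,w_n}\rangle\big)\\
&\ge\tfrac32\|e_k\|^2-c\operatorname{Av}\big(\|d_n\|^2+\|\zeta_{j,w_n}\|^2\big).
\end{aligned}
$$
Insert this in (21) and sum over $j<J$. We have $\sum_{j<J}\lambda_j(k)=1$ for all but $2Rh$ of the indices $k<(J+R)h$. So (20) and (22) give
$$\Phi_J\le\Phi_0+c\nu^6\mathcal E_x+12\sqrt{\mathcal E_x\mathcal E_y}-\tfrac12\mathcal E_y+c_N\varrho(x_0)^2\le c\nu^6\mathcal E_x+c_N\varrho(x_0)^2.$$
Given $n$, take $J=\lceil n/h\rceil$. By (20), between the times $n$ and $(J+R)h$ the two orbits have length at most $c_N\varrho(x_n)$ and $c_N\varrho(x_0)$, respectively. This proves (5). The same proof applies to an orbit started at the beginning of any sweep.

**Step 3. Proof of (ii).** If $s$ is the beginning of a sweep, then
$$\varrho(x_s)^2\le h\sum_{s\le n<s+h}\|d_n\|^2,$$
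because every label occurs in that sweep. Let $R'=\lceil hc_N\rceil$, with $c_N$ from (5). Consider a run of $2R'+\lceil k/h\rceil$ sweeps. Let $D$ and $D'$ be the initial and final distances to $\Omega$, and let $\mathcal E$ be the sum of the squared steps. By firm nonexpansiveness, the distance to $\Omega$ does not increase and $\mathcal E\le D^2-D'^2$.

Among the first $R'$ sweeps there is one whose beginning $s$ satisfies $c_N\varrho(x_s)^2\le\mathcal E$. The same holds for the beginning $s'$ of one of the last $R'$ sweeps. Since $s'-s\ge k$, inequality (5) gives
$$D'\le d(x_{s'},\Omega)\le\tfrac12D+\sqrt{c\nu^6\mathcal E}.$$
Thus either $D'\le\frac34D$ or $\mathcal E\ge D^2/(c\nu^6)$. In both cases $D'^2\le(1-1/(c\nu^6))D^2$. Repeating the run $O(\nu^6)$ times halves the distance. An arbitrary starting time costs at most $h$ further steps. ∎

We can now compare the two versions of (3). As in [1], assume that:

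- $S:C\to C$ is nonexpansive;
- $V:C\to H$ is $l$-Lipschitzian;
- $B:C\to H$ is $L$-Lipschitzian and $\eta$-strongly monotone;
- $0<\mu<2\eta/L^2$, $\gamma>0$ and $\gamma l<\tau:=\mu(\eta-\mu L^2/2)$.

**Theorem 6.** *Let the mappings $T_i$ and the integers $k$ and $M$ be as in Theorem 1(ii). Let $\alpha_n\in(0,1)$ and $\beta_n\in[0,1)$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\alpha_{n+1}/\alpha_n\to1$ and $\beta_n/\alpha_n\to0$. Then the sequence (3) with $\mathcal T_n=T_{w_n}$ converges strongly to the solution $x^*$ of (2), and*
$$\limsup_{n\to\infty}\frac{d(x_n,\Omega)}{\alpha_n}\le2M\|(\mu B-\gamma V)x^*\|.$$
*For $\mathcal T_n=T$ the same holds with $k$ in place of $M$.*

*Proof.* Put $g=(\mu B-\gamma V)x^*$. We use the estimates in Steps 1 and 5 of [1, Theorem 8]. They require only that each $\mathcal T_n$ be nonexpansive and fix $\Omega$. They show that $(x_n)$ is bounded. Combined with $\langle g,x^*-x\rangle\le\|g\|\,d(x,\Omega)$, which follows from (2), they also give, for large $n$,
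$$\|x_{n+1}-x^*\|^2\le\big(1-\alpha_n(\tau-\gamma l)\big)\|x_n-x^*\|^2+2\alpha_n\|g\|\,d(x_{n+1},\Omega)+O(\beta_n).\tag{23}$$

Next,
$$\epsilon_n:=\|x_{n+1}-\mathcal T_nx_n\|\le\alpha_n\|\gamma Vx_n-\mu B\mathcal T_ny_n\|+\beta_n\|Sx_n-x_n\|=O(\alpha_n).$$
Theorem 1(ii) and nonexpansiveness yield
$$d(x_{n+M},\Omega)\le\tfrac12d(x_n,\Omega)+\epsilon_n+\dots+\epsilon_{n+M-1}.\tag{24}$$
Hence $d(x_n,\Omega)\to0$. Then (23) and $\sum\alpha_n=\infty$ imply $x_n\to x^*$. It follows that $\epsilon_n\le\alpha_n(\|g\|+o(1))$, and dividing (24) by $\alpha_{n+M}$ gives the bound. The synchronal case is identical. ∎

Theorem 4 needs neither continuity nor a common solution. It therefore also covers incremental methods for sums of monotone operators.

**Theorem 7.** *Let $A_1,\dots,A_N:H\to H$ be monotone with $\|A_ix\|\le\Gamma$ for all $x$, and let $A=\frac1N\sum_iA_i$. Let $x_{j+1}=x_j-\alpha A_{w_j}x_j$ with $\alpha>0$. If $n\ge2NR_N$ is a multiple of $2N$, then $\bar x=\frac1n\sum_{j<n}x_j$ satisfies*
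$$\langle Az,\bar x-z\rangle\le\frac{\|x_0-z\|^2}{2\alpha n}+c\,\nu^3\alpha\Gamma^2,\qquad z\in H.$$
*If each $A_ix$ is a subgradient at $x$ of a convex function $f_i$, and $f=\frac1N\sum_if_i$, then the same bound holds for $f(\bar x)-f(z)$.*

*Proof.* Expanding $\|x_{j+1}-z\|^2$ and summing gives
$$\frac1n\sum_{j<n}\langle A_{w_j}x_j,x_j-z\rangle\le\frac{\|x_0-z\|^2}{2\alpha n}+\frac{\alpha\Gamma^2}2.$$
The left side is at least $\frac1N\sum_i\langle A_iz,\bar x_i-z\rangle$. In the convex case it is also at least $\frac1N\sum_if_i(\bar x_i)-f(z)$. By Theorem 4, replacing each $\bar x_i$ by $\bar x$ costs at most $c\nu^3\alpha\Gamma^2$. ∎

**Remark 8.** In the classical subgradient bounds of [4], the second term is of order $N\alpha\Gamma^2$ for the cyclic order and of order $\alpha\Gamma^2$ for the random order.

## 5. An Example

The following example shows that the order must be changed and that the leading term of Theorem 1(ii) is nearly optimal.

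**Example 9.** Let $N\ge3$ and $C=H=\mathbb R^3$. For small $\delta>0$, let $T_i$ be the orthogonal projection onto the line spanned by
$$\Big(\delta\cos\frac{2\pi i}N,\ \delta\sin\frac{2\pi i}N,\ \sqrt{1-\delta^2}\Big).$$
Then $\Omega=\{0\}$ and $T=\operatorname{diag}(\delta^2/2,\ \delta^2/2,\ 1-\delta^2)$. So the synchronal halving time is $k\sim\delta^{-2}\ln2$ as $\delta\to0$.

A step from line $i$ to line $j$ multiplies the norm by
$$1-2\delta^2\sin^2\frac{\pi(i-j)}N .$$
For fixed $N$, $\delta\to0$ and a starting point on one of the lines, the numbers of evaluations needed to halve the norm are as follows.

| Method | Evaluations |
|---|---|
| Synchronal | $(1+o(1))\,Nk$ |
| Cyclic order $1,2,\dots,N$ | at least $(1+o(1))\,N^2k/(2\pi^2)$ |
| Any order, even random or adaptive | at least $(1+o(1))\,k/2$ |
| The order of Section 3 | at most $(c\nu^6+o(1))\,k$ |

By relabelling the lines, the second row applies to any permutation chosen in advance. We have not determined whether the factor $\nu^6$ can be removed for general firmly nonexpansive mappings, or how short the period can be.
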